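\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Time-Limited and k-Limited Polling Systems\\ with Many Queues:\\
An Explicit Asymptotic Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give explicit formulas for cyclic polling systems with Poisson arrivals and
$k$-limited or exponentially time-limited service, and we prove that they become
exact as the number of queues grows. They cover the joint steady-state
distribution of any fixed number of queues and the mean delay of each class. The
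queues may be asymmetric, provided that they form finitely many classes of
comparable size and arrival rate. We also impose moment conditions and keep the
total switch-over time and the utilization away from zero. The convergence is
uniform up to the stability boundary. In the limit the queues are independent
bulk-service queues given a random cycle time, whose density we determine. For
the time-limited discipline this density is an elementary function. The
randomness of the cycle time can be neglected if and only if the total
switch-over time tends to infinity.
\end{abstract}

\section{Introduction}

A polling system consists of several queues that take turns in using one server.
Such systems are standard models for communication channels, production lines
and traffic lights~\cite{survey}. Their analysis depends heavily on the rule
that ends a visit. If this rule has the branching property~\cite{resing}, as
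gated and exhaustive service do, the queue-length distribution can be written
down for any number of queues.

In practice a visit is often bounded, either by a timer or by a maximum number
$k$ of services. The branching property is then lost. Exact distributions are
essentially confined to two queues, where they typically require the solution of
a boundary value problem~\cite{bg}; see~\cite{saxena} for the related
autonomous-server model. Boon and Winands~\cite{bw1,bw2} obtained heavy-traffic
limits for $k$-limited systems in which one queue becomes critical. They noted
that the simultaneous saturation of several queues is a different and open
problem.

Larger systems are treated numerically, with the power series
algorithm~\cite{blanc} or by iteration~\cite{leung}. Al Hanbali, de Haan,
Boucherie and van Ommeren~\cite{source} improved the iterative approach by
expressing the effect of a whole visit in closed form. They also pointed out
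that the cost of the numerical methods grows exponentially with the number $M$
of queues, and that these methods reveal little of the structure of the
solution. This suggests looking for an explicit solution when $M$ is large.

The closest earlier work is that of Meyfroyt, Boon, Borst and
Boxma~\cite{meyfroyt}. They let $M\to\infty$ in a symmetric system with a fixed
total arrival rate and a fixed switch-over time per queue. The scaled cycle time
then becomes deterministic, and the queues behave as independent bulk-service
queues. Asymptotic independence was also studied, for randomly routed servers,
by Delcoigne and Fayolle~\cite{df}.

In this paper we treat asymmetric systems with finitely many large classes,
under assumptions (A1)--(A3) below. The total switch-over time may have any
order between $1$ and $M$. The load may approach the stability boundary
arbitrarily fast, in which case a positive fraction of the queues saturate
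together. The cycle time need not become deterministic. Instead, it is a
function of the total workload, which moves slowly as a one-dimensional
diffusion. This leads to one formula for all these regimes
(Theorem~\ref{thm}). It shows when the independence approximation is valid
(Corollary~\ref{cor:chaos}), and it gives an explicit limit under simultaneous
saturation (Corollary~\ref{cor:ht}).

A slowly moving workload is the idea behind the averaging principle of Coffman,
Puhalskii and Reiman~\cite{cpr}; for branching disciplines it leads to gamma
limits~\cite{mei}. Outside polling, Kalimulina~\cite{kal} found a reduction to
one random coordinate for shortest-of-$d$ routing near critical load, and
Atar~\cite{atar} combined mean-field and heavy-traffic limits for Jackson
networks. Our proof uses Loynes' construction~\cite{loynes}, the classical
duality between bulk service and Erlang service, and a quadratic comparison of
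reflected paths in the spirit of Tanaka~\cite{tanaka}.

Section~\ref{sec:model} describes the model and Section~\ref{sec:formula} states
the solution. Section~\ref{sec:age} rewrites the system in terms of ages, and
Section~\ref{sec:work} bounds the workload. We find the distribution of the
cycle time in Section~\ref{sec:cycle}, and show in Section~\ref{sec:speed} that
the server moves at a locally constant speed. Section~\ref{sec:proof} completes
the proof. Section~\ref{sec:disc} works out the two disciplines and the
corollaries, and Section~\ref{sec:conc} concludes.

\section{Model}\label{sec:model}

One server visits the queues $Q_1,\ldots,Q_M$ in cyclic order. Jobs arrive at
$Q_j$ in a Poisson process of rate $\lambda_j$, have service times distributed
as $B_j$, and are served in order of arrival. A visit to $Q_j$ is preceded by a
switch-over time $S_j$ with mean $c_j$. It ends when $Q_j$ is empty, when $k_j$
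jobs have been served, or when an exponential timer of rate $\alpha_j$ expires.
The choice $\alpha_j=0$ gives the $k$-limited discipline and $k_j=\infty$ the
time-limited discipline; we exclude that both hold. As in~\cite{source}, an
interrupted service time is sampled anew at the next visit. All these random
variables are independent.

Since the timer is memoryless, a visit is a sequence of independent
\emph{attempts}, each of which completes a job with probability
$p_j=\E e^{-\alpha_jB_j}$. Let $K_j$ be the number of completions in a visit
during which the queue does not empty. Then $\PP(K_j\ge n)=p_j^n$ for
$n\le k_j$. Let $b_j$ and $b_j^{(2)}$ be the first two moments of the total time
spent on one job. They are the moments of $B_j$ if $\alpha_j=0$ or if $B_j$ is
exponential. Put
\begin{gather*}
\rho_j=\lambda_jb_j,\qquad \rho=\sum_j\rho_j,\qquad
\sigma^2=\sum_j\lambda_jb_j^{(2)},\qquad c=\sum_jc_j,\\
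C=\frac{c}{1-\rho},\qquad g_j=\E K_j,\qquad x_j=\frac{g_j}{\lambda_j},\qquad
x_*=\min_jx_j .
\end{gather*}

The system is stable if $\rho<1$ and $C<x_*$; compare~\cite{fj}. Indeed, suppose
that a cycle starts with $n_j$ jobs in $Q_j$. The mean number $m_j$ served there
is at least $\E\min(K_j,n_j)$, so $n_j(g_j-m_j)$ is bounded. The function
$\sum_j(b_jn_j)^2/\rho_j+(\sum_jb_jn_j)^2/(1-\rho)$ has drift
$2\sum_jb_jn_j(C-m_j/\lambda_j)+O(1)$, and Foster's criterion applies.

We fix a constant $\kappa$ and finitely many \emph{types} $(B,k,\alpha)$, each
with $\E B>0$ and $\E B^8<\infty$. A system is \emph{admissible} if it satisfies
the following conditions.
\begin{itemize}
\item[(A1)] The queues are divided into classes of at least $M/\kappa$ queues
each. Queues of one class have the same type and the same arrival rate, and
$1/\kappa\le M\lambda_j\le\kappa$.
\item[(A2)] $c\ge1/\kappa$, and $\E S_j^8\le\kappa c_j$ for all $j$.
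\item[(A3)] $\rho<1$, and the utilization $C/x_*$ lies in $[1/\kappa,1)$.
\end{itemize}
The classes may be arranged along the cycle in any way. The switch-over times
may differ from queue to queue, and some may vanish.

We write $\|\cdot\|_p$ for the $L^p$ norm and $\osc$ for maximum minus minimum.
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that are uniform
over the systems considered, and $O_P$, $o_P$ denote orders in probability.

\section{Solution formula}\label{sec:formula}

Suppose for a moment that $Q_j$ is visited exactly every $x<x_j$ time units and
that visits take no time. This is a bulk-service queue~\cite{bailey}. Its
stationary length $X_j(x)$ after a visit and its mean delay $W_j(x)$ satisfy
\begin{equation}\label{eq:bulk}
X_j(x)\overset{d}{=}\big(X_j(x)+\mathrm{Poi}(\lambda_jx)-K_j\big)^+,\qquad
W_j(x)=\frac{\E X_j(x)}{\lambda_j}+\frac x2,
\end{equation}
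where $\mathrm{Poi}$ denotes a Poisson variable and the terms are independent.
Closed forms are given in Section~\ref{sec:disc}. The corresponding total
workload
\[
v(x)=\sum_j\rho_jW_j(x)
\]
increases from $0$ to $\infty$ on $[0,x_*)$. Let $\Xi$ have the probability
density
\begin{equation}\label{eq:pi}
\pi(x)\ \propto\ \frac{v'(x)}{x}\,
\exp\Big\{\frac{2}{\sigma^2}\int_C^x\Big(\frac ct-1+\rho\Big)v'(t)\,dt\Big\},
\qquad 0<x<x_* .
\end{equation}
Let $\varphi(j)=\sum_{i\le j}(\rho_i+c_i/C)$, so that $\varphi(M)=1$. Given
$\Xi=x$, let $N_1^*,\ldots,N_M^*$ be independent, with $N_j^*$ distributed as
the independent sum
\begin{equation}\label{eq:star}
X_j(x)+\mathrm{Poi}\big(\lambda_jx(1-\varphi(j))\big).
\end{equation}

\begin{theorem}\label{thm}
Let $\varepsilon>0$ and $m\ge1$. There is an $M_0$, depending only on
$\varepsilon$, $m$, $\kappa$ and the types, such that every admissible system
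with $M\ge M_0$ has the following properties.
\begin{itemize}
\item[(i)] The stationary queue lengths $N_1,\ldots,N_M$ at the end of a visit
to $Q_M$ satisfy, for all $j_1,\ldots,j_m$ and $n_1,\ldots,n_m$,
\[
\big|\PP(N_{j_l}\le n_l,\ l\le m)-\PP(N^*_{j_l}\le n_l,\ l\le m)\big|
\le\varepsilon .
\]
\item[(ii)] The mean sojourn time $\overline W_r$ of the jobs of any class $r$
satisfies
\[
\Big|\frac{C\,\overline W_r}{\E[\Xi\,W_r(\Xi)]}-1\Big|\le\varepsilon,
\]
where $W_r$ is the function $W_j$ shared by the queues of that class.
\end{itemize}
\end{theorem}

The ends of other visits are covered by renumbering the queues.

\section{Age process}\label{sec:age}

In this section we express the system through Lindley recursions that share one
clock. It suffices to show that every sequence of admissible systems with
$M\to\infty$ has a subsequence along which the errors in Theorem~\ref{thm}
vanish. We fix such a sequence.

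The theorem does not depend on the unit of time. Up to the end of
Section~\ref{sec:proof} we take $M$ original units as the new unit. Then
\[
\lambda_j,\ x_j,\ C\asymp1,\qquad b_j,\ \rho_j,\ \sigma^2\asymp1/M,\qquad
c_j\lesssim1/M,\qquad 1-\rho\gtrsim1/M .
\]
Put $\delta_j=x_j-C$, written $\delta_r$ for class $r$, and put $\delta=x_*-C$.
The number
\[
\Gamma=2(1-\rho)/\sigma^2\asymp M(1-\rho)
\]
has the order of $c$ in the original units. By passing to a subsequence, we
assume that the number and the types of the classes are fixed. We also assume
that the class fractions, the arrival rates, $C$, $\rho$, $\Gamma$, $M(1-\rho)$
and all ratios $\delta_{r'}/\delta_r$ converge in $[0,\infty]$.

\subsection{Lindley recursions}

\emph{Step} $u\in\mathbb Z$ consists of the switch-over to $Q_{j(u)}$, where
$j(u)\equiv u\pmod M$, and the visit that follows. It has length $\tau_u$, with
$\|\tau_u\|_8\lesssim1/M$, and it ends at time $T(u)$. A \emph{block} of $n$
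cycles is an interval of $nM$ steps. To each step we attach, independently, its
switch-over time and a list of attempts. The list determines a copy $K_u$ of
$K_{j(u)}$. We also attach $K_u$ exponential \emph{gaps} of rate
$\lambda_{j(u)}$. Their sum $G_u$ has mean $x_{j(u)}$.

The gaps generate the arrivals. Each queue has a \emph{frontier} $F_j$, a past
instant such that exactly the jobs that arrived up to $F_j$ have been served.
The gaps of the coming visits to $Q_j$, laid end to end from $F_j$, mark the
later arrivals. If step $u$ completes $K_u$ jobs at $Q_j$, then $F_j$ advances
by $G_u$. If it completes fewer, the queue is empty at time $T(u)<F_j+G_u$. In
that case we move $F_j$ to $T(u)$ and lay out the gaps of the later visits from
there. By lack of memory, the resulting arrival processes are Poisson.

The \emph{ages} $y_j(u)=T(u)-F_j(u)$ therefore satisfy
\begin{equation}\label{eq:lindley}
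\begin{split}
y_j(u)&=y_j(u-1)+\tau_u-\one_{\{j=j(u)\}}(G_u-I_u),\\
I_u&=\big(G_u-y_{j(u)}(u-1)-\tau_u\big)^+ .
\end{split}
\end{equation}
A cycle in which every queue is found empty and every $K_u$ is positive resets
all frontiers and regenerates the process. Such cycles are positive recurrent.
We work with the version that is stationary and ergodic under shifts by $M$
steps. Then
\begin{equation}\label{eq:N}
N_j=\Pi_j(y_j(0)),
\end{equation}
where $\Pi_j$ is the Poisson counting process formed by the gaps of $Q_j$ after
step~$0$.

Let $G_j(s,u]$ be the sum of the $G$'s of $Q_j$ over the steps in $(s,u]$.
Solving \eqref{eq:lindley} gives
\begin{multline}\label{eq:max}
y_j(u)=\max\Big\{y_j(s)+T(u)-T(s)-G_j(s,u],\\
\max_{s<s'\le u,\ j(s')=j}\big(T(u)-T(s')-G_j(s',u]\big)\Big\}.
\end{multline}
Since $y_j$ vanishes infinitely often, we may also take $s=-\infty$ and drop the
first term.

\subsection{Conservation of work}\label{sec:cons}

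Define $Z$ by $Z(0)=0$ and
\[
Z(u)-Z(u-1)=\tau_u-c_j-\rho_j(G_u-I_u),\qquad j=j(u).
\]
We show that $Z$ is close to a martingale. Before an attempt the server must
know whether a job is present. If it does not know yet, let it \emph{inspect}
the arrival process, from the point where it last stopped up to the next arrival
or the present time. Let $\widehat F_j$ be the point reached. At the end of a
step, $\widehat F_j-F_j$ lies between zero and the first gap after $F_j$.

Let $\cG_u$ be generated by the switch-over times, attempt lists, inspections
and ages up to step $u$. Given $\cG_u$, the uninspected arrivals form
independent Poisson processes. Put $\chi=\sum_j\chi_j$, where
\[
\chi_j=b_j\big(\#\{\text{arrivals at $Q_j$ in }(F_j,\widehat F_j]\}
-\lambda_j(\widehat F_j-F_j)\big).
\]
The increment of $Z+\chi$ in a step is the sum of the following successive
martingale differences:
\begin{itemize}
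\item the switch-over time minus $c_j$;
\item for each attempt, its duration minus $b_j\one_{\{\text{success}\}}$;
\item for each inspection, $b_j$ times the number of jobs found, minus $\rho_j$
times the length inspected.
\end{itemize}
Thus $Z+\chi$ has martingale increments, of $L^8$ norm $O(1/M)$. Moreover,
\begin{equation}\label{eq:chi}
\Big\|\sum_{j\in A}\chi_j(u)\Big\|_8\lesssim M^{-1/2}
\quad\text{for every set $A$ of queues.}
\end{equation}
To see this, condition on all attempt lists. Consider the last visit to $Q_j$ up
to step $u$ with $K\ge1$, together with the later visits up to step $u$. Each of
them contributes to $\chi_j(u)$ the inspection before attempt number $K+1$, if
that inspection takes place. The sum in \eqref{eq:chi} is therefore a sum of
martingale differences of size $O(1/M)$. Their number is at most a sum of $M$
geometric variables, and Burkholder's inequality gives \eqref{eq:chi}.

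By stationarity each frontier advances on average by the mean cycle length per
cycle, and the increment of $Z$ over a cycle has mean zero. Hence the mean cycle
length is $C$, and
\begin{equation}\label{eq:idle}
\E I_u=\delta_{j(u)} .
\end{equation}

Extend $\varphi$ by $\varphi(u+M)=\varphi(u)+1$. Let $a_j(u)\in[0,1]$ be the
increase of $\varphi$ since the last visit to $Q_j$. For a set $A$ of queues put
$\rho_A=\sum_{j\in A}\rho_j$, $v_A=\sum_{j\in A}\rho_jW_j$ and
\[
V_A(u)=\sum_{j\in A}\rho_j\big(y_j(u)+C(\tfrac12-a_j(u))\big).
\]
We omit $A$ when it contains all queues. Note that $V_A\ge-C/2$. Further, let
\[
h^x=T-x\varphi,\qquad H=h^C .
\]
In step $u$, with $j=j(u)$, the process $H-Z$ increases by $\rho_j(G_u-I_u-C)$,
and $y_i-Ca_i-H$ decreases by $\one_{\{i=j\}}(G_u-I_u-C)$. It follows that
\begin{equation}\label{eq:cons}
V_A(u)-V_A(s)=-(1-\rho_A)\big(H(u)-H(s)\big)+Z_A(u)-Z_A(s),
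\end{equation}
where $Z_A-Z$ has the increments
\begin{equation}\label{eq:ZA}
\one_{\{j\notin A\}}\,\rho_j\big[(G_u-x_j)+(\delta_j-I_u)\big],\qquad j=j(u).
\end{equation}

\subsection{Reference queues}

For $0\le x<x_j$, let $y_j^x$ and $I_u^x$ be the stationary solution of
\eqref{eq:lindley} with the same $G$'s and with the clock $x\varphi$ in place of
$T$. These processes are independent over $j$. The ages $y_j^x$ increase with
$x$, and the $I_u^x$ decrease. The age just after a visit is distributed as
\[
Y_j(x)=\sup_{n\ge0}\big(nx-G^{(1)}-\cdots-G^{(n)}\big),
\]
where the $G^{(i)}$ are independent copies of the variable $G$ of $Q_j$.

If the first $K_j$ points of a Poisson process on $[0,y]$ are removed, then
$\mathrm{Poi}(\lambda_j(y-G)^+)$ points remain. Hence
$\mathrm{Poi}(\lambda_jY_j(x))$ solves \eqref{eq:bulk}. It follows that
$\Pi_j(y_j^x(0))$ has the law \eqref{eq:star}, and that
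\begin{equation}\label{eq:refmean}
\E y_j^x(u)=W_j(x)+x\big(a_j(u)-\tfrac12\big).
\end{equation}

We have $\E e^{t(x-G)}\le1$ for $t=2(x_j-x)/\E G^2$, so
$\PP(Y_j(x)>y)\le e^{-ty}$. Since $W_j$ is convex, we obtain for $x<x'<x_j$
\begin{equation}\label{eq:refbd}
\|Y_j(x)\|_8\lesssim\frac1{x_j-x},\qquad
0<W_j(x')-W_j(x)\lesssim\frac{x'-x}{(x_j-x')^2}.
\end{equation}
We also use Kingman's theorem~\cite{kingman}: as $x\uparrow x_j$, the variable
$(x_j-x)Y_j(x)$ converges in distribution to an exponential variable with mean
$\Var(G)/2$. The means converge by \eqref{eq:refbd}. These statements are
uniform over the systems, because $\lambda_jY_j(x)$ depends only on the type and
on $\lambda_jx$.

Call a process $U$ a \emph{noise} if
\[
\|U(u)-U(s)\|_8\lesssim M^{-1/2}(1+|u-s|/M)^{1/2}.
\]
By Burkholder's inequality and \eqref{eq:chi}, $Z$ is a noise. So is the sum of
the terms $\rho_j(G_u-x_j)$ in \eqref{eq:ZA}.

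\begin{lemma}\label{lem:noise}
For a noise $U$, a block $\cB$ of $n\ge1$ cycles and $\beta>0$,
\begin{gather*}
\|\osc_\cB U\|_8\lesssim(n/M)^{1/2}+M^{-1/3},\\
\Big\|\sup_{s\le u}\big(|U(u)-U(s)|-\beta(\varphi(u)-\varphi(s))\big)\Big\|_3
\lesssim\frac1{\beta M}+M^{-1/3}.
\end{gather*}
\end{lemma}

\begin{proof}
Dyadic chaining bounds the oscillation over the multiples of $M$ by
$O((n/M)^{1/2})$. A union bound over the other steps adds
$O((nM)^{1/8}M^{-1/2})$, and $(nM)^{1/8}\le\max(n,M^{1/3})^{1/2}$.

If the supremum exceeds $t$, then for some $i\ge0$ the oscillation over the last
$2^it/\beta+2$ cycles exceeds $2^{i-1}t$. By the first bound, this has
probability $O((\beta Mt)^{-4}+(M^{1/3}t)^{-8})$.
\end{proof}

\begin{lemma}\label{lem:lln}
Suppose that $x_j-x\gtrsim d$ for all $j\in A$, and let $f$ be $1$-Lipschitz.
Then
\[
\xi(u)=\sum_{j\in A}\rho_j\big(f(y_j^x(u))-\E f(y_j^x(u))\big)
\]
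is a noise, and $\|\xi(u)\|_8\lesssim M^{-1/2}/d$. On a block of $O(Md^{-2})$
cycles, $\max|\xi|=o_P(1/d)$. For $f(y)=y$ this last statement holds
simultaneously for all such $x$ in an interval of length $O(d)$.
\end{lemma}

\begin{proof}
Over $n$ cycles, the increase of $y_j^x$ is at most $O(1)$ plus the range of a
centered random walk. Its decrease is at most its initial value, and also at
most $n(x_j-x)+O(1)$ plus such a range. Since
$\min(1/(x_j-x),\,n(x_j-x))\le\sqrt n$, the increment has $L^8$ norm
$O(\sqrt n)$. Independence over $j$ and \eqref{eq:refbd} give the first two
claims.

Split the block into $O(M)$ blocks of $\lceil d^{-2}\rceil$ cycles. By
Lemma~\ref{lem:noise}, $\|\max|\xi|\|_8\lesssim M^{1/8-1/3}/d$. The last claim
follows from a finite grid of values of $x$, monotonicity and \eqref{eq:refbd}.
\end{proof}

Let $V_A^x$ be defined as $V_A$, with $y_j^x$ in place of $y_j$. By
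\eqref{eq:refmean}, with $f(y)=y$,
\begin{equation}\label{eq:Vx}
V_A^x(u)=v_A(x)+\xi(u)+(x-C)\sum_{j\in A}\rho_j\big(a_j(u)-\tfrac12\big).
\end{equation}
When $A$ contains all queues, the last sum is within $O(1-\rho)$ of a Riemann
sum for $\int_0^1(t-\frac12)\,dt$ with mesh $O(1/M)$. It therefore tends to
zero, uniformly in $u$, if $\rho\to1$.

\section{Workload bounds}\label{sec:work}

In this section we compare the system with the reference queues at the record
times of $h^x$. The \emph{level} of class $r$ is the union $A$ of the classes
$r'$ with $\lim\delta_{r'}/\delta_r>0$. Put $d=\min_{j\in A}\delta_j$. Then
$d\asymp\delta_r$, and $\delta_j=o(d)$ for $j\notin A$. By (A1), either $A$
contains all queues or $1-\rho_A\gtrsim1$.

\begin{lemma}\label{lem:record}
Let $A$ be a level.
\begin{itemize}
\item[(a)] On a block of $O(Md^{-2})$ cycles, $\|\max V_A\|_3\lesssim1/d$.
\item[(b)] If $M(1-\rho_A)\to\infty$, then $\max|V_A-v_A(C)|=o_P(1/d)$ on a
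block of $O(d^{-2})$ cycles.
\item[(c)] Let $x=C+d/2$, and let $s_0$ minimize $h^x$ on $(-\infty,0]$. Then
$|\varphi(s_0)|=O_P(Md^{-2})$. If $1-\rho_A\gtrsim1$, then also
\[
\max_{j\in A}\big(y_j(0)-y_j^x(0)\big)^+=O_P(1/d).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,\frac12]$, and put $\eta=\varepsilon d$, $x=C+\eta$ and
$\beta=(1-\rho_A)\eta$. Let $u$ lie in a block $\cB$ of $n$ cycles. By the
ergodic theorem $h^x(s)\to\infty$ as $s\to-\infty$, so $h^x$ attains its minimum
over $(-\infty,u]$ at some $s$. By \eqref{eq:max}, $y_j(s)\le y_j^x(s)$ for all
$j\in A$. Also,
\begin{equation}\label{eq:rise}
H(u)-H(s)\ge\eta(\varphi(u)-\varphi(s)).
\end{equation}
Inserting these facts and \eqref{eq:Vx} into \eqref{eq:cons} gives
\begin{equation}\label{eq:record}
V_A(u)+\tfrac12(1-\rho_A)\big(H(u)-H(s)\big)\le v_A(x)+\eta+\Omega,
\end{equation}
where
\[
\Omega=\sup_{u\in\cB,\ s\le u}
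\Big(\xi(s)+Z_A(u)-Z_A(s)-\frac\beta2(\varphi(u)-\varphi(s))\Big)^+ .
\]
The terms $\rho_j(\delta_j-I_u)$ in \eqref{eq:ZA} are either absent or add at
most $o(\beta)$ per cycle. All other terms are noises. We split the increments
at the left end of $\cB$ and apply Lemmas~\ref{lem:noise} and~\ref{lem:lln}, to
find
\[
\|\Omega\|_3\lesssim(n/M)^{1/2}+\frac1{\beta M}+o(1/d).
\]

Take $\varepsilon=\frac12$. Then $\beta M\gtrsim d$ and $v_A(x)\lesssim1/d$,
which proves (a). For $u=0$ we also get $(1-\rho_A)(H(0)-H(s_0))=O_P(1/d)$. This
proves (c), by \eqref{eq:rise} and because \eqref{eq:max} gives
\[
y_j(0)-y_j^x(0)\le h^x(0)-h^x(s_0)\le H(0)-H(s_0).
\]

Under the conditions of (b), $\Omega=o_P(1/d)$. By \eqref{eq:refbd},
$v_A(x)+\eta-v_A(C)\lesssim\varepsilon/d$, with a constant that does not depend
on $\varepsilon$. This gives the upper bound in (b).

For the lower bound take $x=C-\eta$, with $\varepsilon$ small, and let $s$
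maximize $h^x$. All inequalities are reversed. The one new term is the sum of
the $\rho_jI$ with $j\notin A$ over the steps in $(s,u]$. If it is present, its
mean per cycle is $o(d)=o(\beta)$ by \eqref{eq:idle}. Its part within $\cB$ is
thus $o_P(1/d)$. By the maximal ergodic theorem, its part within the $i$ cycles
before $\cB$ is at most $i\cdot o_P(\beta)$, simultaneously for all $i\ge1$.
This part is absorbed by the linear term.
\end{proof}

\section{Cycle-time distribution}\label{sec:cycle}

In this section we show that $V(0)$ is asymptotically distributed as $v(\Xi)$.
For $z>0$ put
\[
x_M(z)=v^{-1}(z/\delta),\qquad \psi_M(z)=(x_M(z)-C)/\delta .
\]
The functions $t\mapsto\delta v(C+\delta t)$ converge to a continuous, strictly
increasing function with range $(0,\infty)$, which diverges at $t=1$. If
$\lim\delta>0$, this follows from continuity in the parameters. If $\delta\to0$,
Kingman's theorem shows that the limit is a positive combination of the
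functions $(\lim\delta_r/\delta-t)^{-1}$. Hence $\psi_M$ converges locally
uniformly to a continuous, strictly increasing function $\psi<1$, and $x_M$
converges to a positive function $\bar x$. The zero of $\psi$ is
$z_0=\lim\delta v(C)$.

As $z\downarrow0$ we have $-\psi(z)\asymp1/z$ if $\delta\to0$. Otherwise
$\bar x(z)\lesssim z$, because $v(x)\ge\rho x/2$. In both cases,
\begin{equation}\label{eq:zero}
-\psi(z)/\bar x(z)\gtrsim1/z\quad\text{for small }z.
\end{equation}

\subsection{Mean speed of the server}

\begin{lemma}\label{lem:barrier}
Suppose that $\rho\to1$. Let $z,\varepsilon>0$ and $x=x_M(z)$, and let $\cB$ be
a block of $O(M\delta^{-2})$ cycles starting at step $0$. There are constants
$z'$ and $L$ such that, for large $M$ and with probability at least
$1-\varepsilon$, the following hold for all $s\le u$ in $\cB$.
\begin{itemize}
\item[(a)] If $\delta V\le z-\varepsilon$ on $[s,u]$, then
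$h^x(u)-h^x(s)\le L/\delta$.
\item[(b)] $y_j(u)\le y_j^{x'}(u)+L/\delta$ for all $j$, where $x'=x_M(z')$.
\item[(c)] If $\delta V\ge z+\varepsilon$ on $[s,u]$, then
$h^x(u)-h^x(s)\ge-L/\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $J=|h^x(u')-h^x(s)|$. A termwise comparison in \eqref{eq:max} gives
\begin{align}
y_j(u')&\ge y_j^x(u')-(y_j^x(s)-J)^+
&&\text{if $u'$ maximizes $h^x$ on $[s,u']$},\label{eq:up}\\
y_j(u')&\le y_j^x(u')+(y_j(s)-J)^+
&&\text{if $u'$ minimizes $h^x$ on $[s,u']$}.\label{eq:down}
\end{align}
By Lemma~\ref{lem:lln}, \eqref{eq:refbd} and \eqref{eq:Vx}, we have, uniformly
on any block of $O(M\delta^{-2})$ cycles,
\begin{equation}\label{eq:tail}
\delta V^x=z+o_P(1),\qquad
\delta\sum_j\rho_j(y_j^x-L/\delta)^+\le O(1/L)+o_P(1).
\end{equation}
Suppose that $h^x(u)-h^x(s)>L/\delta$, and let $u'$ maximize $h^x$ on $[s,u]$.
Then \eqref{eq:up} gives $\delta V(u')\ge z-O(1/L)-o_P(1)$. This proves (a), on
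any block of the stated length.

For (b), take $s_0$ from Lemma~\ref{lem:record}(c), with $A$ the set of all
queues. Extend $\cB$ to the left by $O(M\delta^{-2})$ cycles, so that it
contains $s_0$ with probability close to one. By Lemma~\ref{lem:record}(a) we
can choose $z'$ such that $x'\ge C+\delta/2$ and, with probability close to one,
$\delta V\le z'-1$ on the extended block. By (a), $h^{x'}$ does not rise by more
than some $L'/\delta$ on that block. Moreover, $h^{x'}(s)\ge h^{x'}(s_0)$ for
all $s\le s_0$. Hence $h^{x'}(u)-h^{x'}(s)\le L'/\delta$ for all $u\in\cB$ and
all $s\le u$, and (b) follows from \eqref{eq:max}.

By (b), the second bound in \eqref{eq:tail} also holds for the true ages when
$L$ is large. Part (c) now follows from \eqref{eq:down} in the same way as (a)
followed from \eqref{eq:up}.
\end{proof}

\subsection{Limit of the workload}

\begin{lemma}\label{lem:law}
The variables $\delta V(0)$ and $\delta v(\Xi)$ converge in distribution to the
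same law $\nu$ on $(0,\infty)$, and $\delta v(\Xi)$ is uniformly integrable. If
$\Gamma\to\infty$, then $\nu$ is concentrated at $z_0$; otherwise it has a
positive density. On a block of $O(\delta^{-2})$ cycles,
$\osc V=o_P(1/\delta)$.
\end{lemma}

\begin{proof}
By \eqref{eq:pi}, the density of $\delta v(\Xi)$ is proportional to $q_M/x_M$,
where
\[
q_M(z)=\exp\Big\{-\Gamma\int_{\delta v(C)}^z\frac{\psi_M}{x_M}\Big\}.
\]
Since $q_M'=-\Gamma\psi_Mq_M/x_M$ and $\psi_M$ is increasing, the mass of
$q_M/x_M$ beyond $z$, as seen from $\delta v(C)$, is at most
\begin{equation}\label{eq:pitail}
q_M(z)\big/\big(\Gamma|\psi_M(z)|\big).
\end{equation}
In particular \eqref{eq:pi} can be normalized, and the upper tail of
$\delta v(\Xi)$ decays exponentially, uniformly in $M$.

\medskip\noindent{\bf Case $\Gamma\to\infty$.}
By \eqref{eq:pitail}, the mass of $q_M/x_M$ outside a neighborhood of $z_0$ is
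exponentially small in $\Gamma$, whereas the total mass is at least
$e^{-o(\Gamma)}$. Thus $\delta v(\Xi)\to z_0$. The claims about $V$ follow from
Lemma~\ref{lem:record}(b).

\medskip\noindent{\bf Case $\Gamma$ bounded.}
Now $\rho\to1$. Let $q=\lim q_M$. By \eqref{eq:zero}, $q(0+)=0$. Together with
\eqref{eq:pitail}, this shows that $\delta v(\Xi)$ converges to the law with
density proportional to $q/\bar x$.

For $t\in[0,1]$ and $u=\lfloor M^2t/\delta^2\rfloor$ put
\[
\bar V(t)=\delta V(u),\qquad \bar Z(t)=\delta Z(u),\qquad
\bar H(t)=\delta(H(u)-H(0))/M .
\]
With $\gamma=M(1-\rho)\asymp1$, equation \eqref{eq:cons} becomes
\begin{equation}\label{eq:slow}
\bar V=\bar V(0)-\gamma\bar H+\bar Z .
\end{equation}

We first prove tightness. By Lemma~\ref{lem:noise}, $\bar Z$ is tight with
continuous limits. By Lemma~\ref{lem:record}(a), $\max\bar V$ is bounded in
$L^3$, and hence so is $\max|\bar H|$. Also, $\bar V\ge-o(1)$. As $\psi<1$,
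Lemma~\ref{lem:barrier}(a) shows that $\bar H$ increases by at most
$t_2-t_1+o_P(1)$ on any interval $[t_1,t_2]$. This controls the decreases of
$\bar V$. For its increases, fix $z>0$ and apply Lemma~\ref{lem:barrier}(c)
after the last time in $[t_1,t_2]$ at which $\bar V\le2z$, or on the whole
interval if there is no such time. In one step $H$ decreases by at most
$O(1/M)$. Therefore
\[
\bar V(t_2)-\bar V(t_1)\le2z+\gamma|\psi(z)|(t_2-t_1)
+\osc_{[t_1,t_2]}\bar Z+o_P(1).
\]
It follows that $(\bar V,\bar H,\bar Z)$ is tight with continuous limits.

Next we compute the variance from the martingale differences in
Section~\ref{sec:cons}. Switch-over times contribute $O(M^{-2})$ per cycle, by
(A2) and the boundedness of $\Gamma$. By Wald's identity, attempts at $Q_j$
contribute $b_j^{(2)}-b_j^2$ times the expected number of completions.
Inspections contribute $b_j^2$ times the expected number of jobs found. Both
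expected numbers equal $\lambda_j$ times the expected advance of $F_j=T-y_j$, up
to an error bounded in $L^1$. Hence, for $0\le s\le u\le M^2/\delta^2$,
\begin{equation}\label{eq:qv}
\delta^2\,\E\big[(Z(u)-Z(s))^2-\sigma^2(T(u)-T(s))\,\big|\,\cG_s\big]\to0
\quad\text{in }L^1 .
\end{equation}

Take a subsequential limit, and keep the same letters for the limiting processes
and parameters. Then $\bar V$ is stationary and nonnegative, and
\eqref{eq:slow} holds. By \eqref{eq:chi}, \eqref{eq:qv} and the moment bounds,
$\bar Z$ is a continuous square-integrable martingale with
\[
\langle\bar Z\rangle(t)=(2\gamma/\Gamma)\big(Ct+\delta\bar H(t)\big).
\]
By Lemma~\ref{lem:barrier}, $d\bar H\le\psi(z)\,dt$ on $\{\bar V<z\}$ and
$d\bar H\ge\psi(z)\,dt$ on $\{\bar V>z\}$, for every $z>0$. So $\bar H$ has
finite variation, and on $\{\bar V>0\}$ we have
\[
d\bar H=\psi(\bar V)\,dt,\qquad
d\langle\bar Z\rangle=(2\gamma/\Gamma)\,\bar x(\bar V)\,dt .
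\]

Let $\nu$ be the law of $\bar V(0)$. If $f'\in C_c^1(0,\infty)$, then It\^o's
formula and stationarity give
\[
\int_{(0,\infty)}\big(\bar xf''-\Gamma\psi f'\big)\,d\nu=0 .
\]
The integrand equals $\bar x\,(qf')'/q$. Hence $\nu$ has density
$\ell q/\bar x$ on $(0,\infty)$, for some $\ell\ge0$.

To exclude an atom at zero, take $z<z_0$ and a smooth $f'\ge0$ that equals one
near zero and is supported in $[0,z)$. Since $d\bar H\le\psi(z)\,dt$ on
$\{\bar V=0\}$, It\^o's formula now gives
\[
0\ge\Gamma|\psi(z)|\,\nu\{0\}+\ell\int_0^\infty(qf')'
=\Gamma|\psi(z)|\,\nu\{0\},
\]
where we used $q(0+)=0$. This identifies $\nu$. The last claim of the lemma
follows from the continuity of the limits of $\bar V$.
\end{proof}

Put $\hat x(u)=v^{-1}(V(u)^+)$ and $\hat x=\hat x(0)$. By Lemma~\ref{lem:law},
$\hat x(u)-\hat x=o_P(\delta)$ uniformly within $O(\delta^{-2})$ cycles of step
$0$. Moreover, we can choose $0<z_-<z_+$ so that the event
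\begin{equation}\label{eq:range}
x_-:=x_M(z_-)\ \le\ \hat x\ \le\ x_+:=x_M(z_+)
\end{equation}
has probability arbitrarily close to one. Here $|x_\pm-C|\lesssim\delta$ and
$x_j-x_+\gtrsim\delta_j$.

For every class $r$ we also have
\begin{equation}\label{eq:tight}
y_j(0)=O_P(1/\delta_r)\ \text{ uniformly in }j\in r,\qquad
\sum_{j\in r}\rho_jy_j(0)^2=O_P(\delta_r^{-2}).
\end{equation}
This follows from Lemma~\ref{lem:record}(c) if the level $A$ of $r$ has
$1-\rho_A\gtrsim1$, and from Lemma~\ref{lem:barrier}(b) otherwise.

\section{Local speed of the server}\label{sec:speed}

Lemma~\ref{lem:barrier} determines the speed of the server only over long
periods. A queue of class $r$ reacts within $O(\delta_r^{-2})$ cycles. In this
section we show that the speed is constant on that scale too.

\begin{lemma}\label{lem:linear}
For every class $r$, on a block of $O(\delta_r^{-2})$ cycles that contains step
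$0$,
\[
\osc\,(T-\hat x\varphi)=o_P(1/\delta_r).
\]
\end{lemma}

\begin{proof}
Let $A$ be the level of $r$.

\medskip\noindent{\bf Case $1-\rho_A\gtrsim1$.}
By Lemma~\ref{lem:noise} and \eqref{eq:idle}, $\osc Z_A=o_P(1/\delta_r)$.
Lemma~\ref{lem:record}(b) and \eqref{eq:cons} then give
$\osc H=o_P(1/\delta_r)$. Either $\delta=o(\delta_r)$ or $\Gamma\to\infty$. In
both situations $\hat x-C=o_P(\delta_r)$, and the claim follows.

\medskip\noindent{\bf Case $\rho\to1$ and $\delta_r\asymp\delta$.}
Let $\cC$ be the union of the classes $r'$ with $\delta_{r'}\asymp\delta$. Fix
$L$ and $m$, and consider $m$ consecutive blocks $\cB_1,\ldots,\cB_m$ of
$\lceil L\delta^{-2}\rceil$ cycles each, starting at step $0$. We work on the
event \eqref{eq:range}. Put
\[
h=h^{\hat x},\qquad e_j=y_j-y_j^{\hat x},\qquad
\bar e=\frac1{\rho_\cC}\sum_{j\in\cC}\rho_je_j .
\]

\emph{Step 1: $\max|\bar e|=o_P(1/\delta)$ on these blocks.}
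By Lemmas~\ref{lem:lln} and~\ref{lem:law}, both $V$ and $V^{\hat x}$ are
uniformly $v(\hat x)+o_P(1/\delta)$. The queues outside $\cC$, if there are any,
form a level $A'$ with $d/\delta\to\infty$. Covering our blocks by
$O(d^2/\delta^2)$ blocks of $\lceil d^{-2}\rceil$ cycles, we obtain from
Lemma~\ref{lem:record}(a)
\[
\|\max V_{A'}\|_3\lesssim(d/\delta)^{2/3}/d=o(1/\delta).
\]
By Lemma~\ref{lem:lln} and \eqref{eq:refbd}, also
$\max V_{A'}^{x_+}=o_P(1/\delta)$. This proves Step~1.

\emph{Step 2: a bound on the total loss.}
In step $u$ all $e_j$ first change by the increment of $h$. Then $e_{j(u)}$
\emph{jumps} from a value $e^-$ to $e^+=e^-+I_u-I_u^{\hat x}$. The map
$y\mapsto y^+$ is nondecreasing and $1$-Lipschitz, so $e^+$ lies between $0$ and
$e^-$. We call $(e^-)^2-(e^+)^2$ the \emph{loss} of the jump. It satisfies
\begin{equation}\label{eq:loss}
(e^-)^2-(e^+)^2\ge|e^-|\,|e^+-e^-| .
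\end{equation}
Let $D_{ij}$ be the total loss of queue $j$ in $\cB_i$, and let
$D_i=\sum_{j\in\cC}\rho_jD_{ij}$.

The sum $\Phi=\sum_{j\in\cC}\rho_j(e_j-\bar e)^2$ is not affected by a common
shift. A jump of $j\in\cC$ changes it by
\[
-\rho_j\big((e^-)^2-(e^+)^2\big)-\rho_j(e^+-e^-)(\bar e^++\bar e^-),
\]
where $\bar e^-$ and $\bar e^+$ are the means before and after the jump. These
means differ by $O(G_u/M)$, so by Step~1 both are uniformly $o_P(1/\delta)$.

The sum of the terms $\rho_j|e^+-e^-|$ is at most that of
$\rho_j(I_u+I_u^{x_-})$. Its mean is $O(1/\delta)$, by \eqref{eq:idle} and
because $\E I_u^{x_-}=x_j-x_-$. Since $\Phi\ge0$, we find
\begin{equation}\label{eq:diss}
\delta^2\sum_{i=1}^mD_i\le\delta^2\Phi(0)+o_P(1).
\end{equation}
The variable $\delta^2\Phi(0)$ is tight by \eqref{eq:tight}, and it does not
depend on $m$.

\emph{Step 3: a small loss forces a small oscillation.}
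We claim that the net sum of the jumps of $e_j$ over any subinterval of $\cB_i$
has absolute value at most
\begin{equation}\label{eq:jumps}
\osc_{\cB_i}h+2\sqrt{D_{ij}} .
\end{equation}
Put $\eta=\sqrt{D_{ij}}$. By \eqref{eq:loss}, the jumps with $|e^-|>\eta$ have
total size at most $\eta$. Consider the first and the last upward jump in the
subinterval with $|e^-|\le\eta$. The first starts at a value $\ge-\eta$, and the
last ends at a value $\le0$. The net sum of all jumps from the first to the last
is therefore at most $\eta+\osc_{\cB_i}h$. The upward jumps outside this range
add at most $\eta$. The lower bound is symmetric, and \eqref{eq:jumps} follows.

Call $j\in\cC$ \emph{far} if $y_j^{x_-}\ge1/\delta$ throughout $\cB_i$. A far
queue jumps only when $y_j$ becomes zero, and then $|e^-|\ge1/\delta$. By
\eqref{eq:loss}, its jumps have total size at most $\delta D_{ij}$.

Each queue is far with probability bounded away from zero. Indeed,
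$\PP(Y_j(x_-)>t/\delta)\gtrsim1$ for every fixed $t$. This follows from
Kingman's theorem if $\delta\to0$, and from the unbounded support of $Y_j(x_-)$
otherwise. The decrease of the age during $\cB_i$ is bounded by a variable of
order $O_P(1/\delta)$ that is independent of the initial age. By independence
over $j$, the far queues have total weight $\sum\rho_j\ge w$ with probability
tending to one. Here $w>0$ does not depend on $m$.

Choose $s,u\in\cB_i$, in either order, with $h(u)-h(s)=\osc_{\cB_i}h$. By
\eqref{eq:jumps}, $e_j(u)-e_j(s)\ge-2\sqrt{D_{ij}}$ for all $j\in\cC$. For far
queues this difference is at least $\osc_{\cB_i}h-\delta D_{ij}$. Summing with
weights $\rho_j$, and using Step~1 and the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:osc}
w\osc_{\cB_i}h\le2\sqrt{D_i}+\delta D_i+o_P(1/\delta).
\end{equation}

\emph{Step 4: stationarity.}
Fix $\varepsilon>0$. Let $u_i$ be the start of $\cB_i$, and call $\cB_i$ bad if
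$\osc_{\cB_i}(T-\hat x(u_i)\varphi)>\varepsilon/\delta$. All blocks are bad with
the same probability. Since $\hat x(u_i)-\hat x=o_P(\delta)$, inequalities
\eqref{eq:diss} and \eqref{eq:osc} show that, on \eqref{eq:range} and outside an
event of vanishing probability, the number of bad blocks is
$O(1+\delta^2\Phi(0))$. The constant does not depend on $m$.

Divide by $m$ and take expectations. Let $M\to\infty$, then $m\to\infty$, and
finally enlarge $[z_-,z_+]$. We find that the probability of a bad block tends
to zero. As $L$ is arbitrary, a shift of the block completes the proof.
\end{proof}

\section{Queue lengths and delays}\label{sec:proof}

In this section we complete the proof of Theorem~\ref{thm}.

\medskip\noindent{\bf Joint queue lengths.}
Let $Q_j$ belong to class $r$. Apply \eqref{eq:max} with $u=0$ and with $s$
lying $\lceil L\delta_r^{-2}\rceil$ cycles earlier. On the event
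\eqref{eq:range}, Lemma~\ref{lem:linear} and \eqref{eq:tight} show that
$\delta_r$ times the first term is at most $O_P(1+\sqrt L)$ minus a positive
multiple of $L$. For large $L$ this term is negative with probability close to
one, and it can be dropped. The same holds for the reference ages with
$x\le x_+$.

Denote the remaining term for the reference age by $\tilde y_j^x$. The remaining
term for the true age differs from it by at most $\osc h^x$. Thus, outside an
event whose probability is small for large $L$,
\begin{equation}\label{eq:close}
y_j(0)=\tilde y_j^{x}+o_P(1/\delta_r)
\quad\text{and}\quad \tilde y_j^{x}=y_j^{x}(0),
\end{equation}
for any random $x$ with $x-\hat x=o_P(\delta)$.

Let $n=\lceil L\delta^{-2}\rceil$. By Lemma~\ref{lem:law} we can construct $\Xi$
from $\hat x(-2nM)$ and an independent uniform variable, in such a way that
$\Xi-\hat x=o_P(\delta)$. The variable $\hat x(-2nM)$ depends only on the steps
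up to $-2nM$ and on the first gap after each frontier at that time. For each of
the selected queues $Q_{j_1},\ldots,Q_{j_m}$, this gap is used up before step
$-nM$, unless $K=0$ in $n$ successive visits. Therefore $\Xi$ is independent of
the gaps of these queues after step $-nM$, up to a total variation error that
vanishes as $L\to\infty$. Up to such an error, the variables
$\Pi_j(\tilde y_j^\Xi)$ of the selected queues have the joint law of the
$N_j^*$.

We now use \eqref{eq:N} and \eqref{eq:close}. If $\lim\delta_r>0$, then
$N_j=\Pi_j(\tilde y_j^\Xi)$ with probability close to one, since $\Pi_j$ is
unlikely to have a point close to $\tilde y_j^\Xi$. If $\delta_r\to0$, the two
variables differ by $o_P(1/\delta_r)$. In that case $\delta_rN_j^*$ converges to
a mixture of exponential laws, which has no atoms. In both cases the indicators
of $\{N_j\le n_l\}$ and $\{\Pi_j(\tilde y_j^\Xi)\le n_l\}$ agree with
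probability close to one, uniformly in $n_l$. Letting $M\to\infty$ and then
$L\to\infty$ proves part (i).

\medskip\noindent{\bf Mean delays.}
Fix a class $r$ with total load $\rho_{(r)}$, and put $d=\delta_r$ and
$n=\lceil d^{-2}\rceil$. Let $N_j(t)$ be the length of $Q_j$ at time $t$. By
Little's law and the ergodic theorem,
\begin{equation}\label{eq:little}
\rho_{(r)}\overline W_r=\frac1{nC}\,
\E\int_{T(0)}^{T(nM)}\sum_{j\in r}b_jN_j(t)\,dt .
\end{equation}
Let $P(u)=\sum_{j\in r}\rho_jy_j(u)$. By Lemma~\ref{lem:record}(a),
$d\max_{0\le u\le nM}P(u)$ is bounded in $L^3$.

At time $T(u)$ the integrand in \eqref{eq:little} equals $P(u)$, plus
$\sum_{j\in r}\chi_j(u)$, plus a weighted sum of centered Poisson variables that
are independent given $\cG_u$. The last two terms have $L^2$ norm
$O((Md)^{-1/2})$. Within a step the integrand changes by $O(1/M)$ in $L^2$. By
the Cauchy--Schwarz inequality, replacing the integral by
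$\sum_{u=1}^{nM}\tau_uP(u-1)$ changes the right side of \eqref{eq:little} by
$o(1/d)$.

Relation \eqref{eq:close} holds uniformly in $j$. Together with the second bound
in \eqref{eq:tight}, it gives
$\sum_{j\in r}\rho_j|y_j(0)-y_j^{\hat x}(0)|=o_P(1/d)$. By \eqref{eq:max} and
Lemma~\ref{lem:linear} this extends to all $0\le u\le nM$. Lemma~\ref{lem:lln}
and \eqref{eq:refmean} then give, uniformly in these $u$,
\[
P(u)=\rho_{(r)}W_r(\hat x)
+\hat x\sum_{j\in r}\rho_j\big(a_j(u)-\tfrac12\big)+o_P(1/d).
\]
By Lemma~\ref{lem:linear}, $n^{-1}\sum_u\tau_u=\hat x+o_P(1)$. Moreover,
$n^{-1}\sum_u\tau_u(a_j(u-1)-\frac12)=o_P(1/d)$ uniformly in $j$. This is
immediate if $d\to0$. Otherwise, Lemma~\ref{lem:linear} and summation by parts
reduce it to a Riemann sum for $\int_0^1(t-\frac12)\,dt$. Hence
\[
\frac dn\sum_{u=1}^{nM}\tau_uP(u-1)
=d\,\rho_{(r)}\,\hat x\,W_r(\hat x)+o_P(1).
\]
The left side is uniformly integrable, because $n^{-1}\sum_u\tau_u$ is bounded
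in $L^8$.

By Lemma~\ref{lem:law} and \eqref{eq:refbd}, $d\,\hat xW_r(\hat x)$ and
$d\,\Xi W_r(\Xi)$ have the same positive limit in distribution. The latter
variable is also uniformly integrable: it is $O(\delta v(\Xi))$ if
$d\asymp\delta$, and bounded otherwise. Taking expectations proves part (ii).
\qed

\section{Time-limited and k-limited disciplines}\label{sec:disc}

In this section we return to the original unit of time and evaluate the formula.
We write $a=\lambda_jx$.

\medskip\noindent{\bf Time-limited.}
Here $K_j$ is geometric with mean $g_j=p_j/(1-p_j)$. Taking generating functions
in \eqref{eq:bulk} gives
\[
\E z^{X_j(x)}=\frac{(g_j-a)(z-1)}{g_j(z-1)-z(e^{a(z-1)}-1)},\qquad
\rho_jW_j(x)=\frac{\omega_jx}{x_j-x},
\]
where $\omega_j=b_j(1+g_j/2)$. If all queues are time-limited, partial fractions
turn \eqref{eq:pi} into
\begin{multline}\label{eq:elem}
\pi(x)\ \propto\ \frac1x\Big(\sum_j\frac{\omega_jx_j}{(x_j-x)^2}\Big)
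\prod_j\Big(\frac{x}{x_j-x}\Big)^{2c\omega_j/(\sigma^2x_j)}\\
\times\exp\Big\{-\frac{2(1-\rho)}{\sigma^2}
\sum_j\frac{\omega_j(x_j-C)}{x_j-x}\Big\}.
\end{multline}

\medskip\noindent{\bf $k$-limited.}
Let $k=k_j$, and let $\zeta_1,\ldots,\zeta_{k-1}$ be the roots of
$z^k=e^{a(z-1)}$ in the open unit disk. The standard root
argument~\cite{bailey} gives
\begin{gather*}
\E z^{X_j(x)}=\frac{(k-a)(z-1)}{z^k-e^{a(z-1)}}
\prod_{l=1}^{k-1}\frac{z-\zeta_l}{1-\zeta_l},\\
\E X_j(x)=\frac{a^2-k(k-1)}{2(k-a)}+\sum_{l=1}^{k-1}\frac1{1-\zeta_l}.
\end{gather*}
For $k=1$ we again have $\rho_jW_j(x)=\omega_jx/(x_j-x)$, now with
$\omega_j=b_j/2$. So \eqref{eq:elem} covers any mixture of time-limited and
$1$-limited queues.

\begin{remark}
The density \eqref{eq:pi} has mean $C$, because $q_M$ vanishes at both ends of
$(0,\infty)$. In a symmetric $1$-limited system with arrival rate $\lambda$ per
queue, $v(x)$ has a gamma law under $x\pi(x)/C$. Theorem~\ref{thm}(ii) then
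gives
\[
\overline W\sim\frac{\sigma^2/\rho+c}{2(1-\rho-\lambda c)},
\]
which agrees asymptotically with the known exact mean~\cite{takagi}. A
deterministic cycle time would omit the term $\sigma^2/\rho$.
\end{remark}

\begin{corollary}\label{cor:chaos}
Consider admissible systems with $M\to\infty$. If $c\to\infty$, then
Theorem~\ref{thm} remains true with $\Xi$ replaced by $C$, and any fixed number
of queues are asymptotically independent. If $c$ stays bounded, then two queues
with $x_j=x_*$ are not asymptotically independent.
\end{corollary}

\begin{proof}
If $c\to\infty$, then $\nu$ is concentrated at $z_0$, and the argument of
Section~\ref{sec:proof} applies to the constant $C$.

Suppose that $c$ is bounded. In the units of Section~\ref{sec:age}, take
$n=\lfloor1/\delta\rfloor$ if $\delta\to0$, and $n=0$ otherwise. Along a
subsequence, $\PP(N_j^*\le n\mid\Xi=x_M(z))$ converges for both queues to a
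strictly decreasing function of $z$. Since $\nu$ has a density, these two
functions have positive covariance under $\nu$.
\end{proof}

\begin{corollary}\label{cor:ht}
Consider admissible systems with $M\to\infty$ and $C/x_*\to1$, at any relative
speed. Suppose that each class either has $x_j=x_*$ or satisfies
$(x_j-C)/(x_*-C)\to\infty$, and that
\[
\frac c{\sigma^2}\sum_{j:\,x_j=x_*}\rho_j\frac{g_j+\Var K_j}{g_j^2}
\ \to\ \theta\in(0,\infty].
\]
Then, jointly for any fixed number of distinct queues with $x_j=x_*$,
\[
\Big(1-\frac C{x_*}\Big)\frac{2g_j}{g_j+\Var K_j}\,N_j
\ \xrightarrow{\ d\ }\ \Theta E_j .
\]
Here the $E_j$ are standard exponential, $\Theta$ is gamma with shape $\theta+1$
and rate $\theta$, and all are independent. If $\theta=\infty$, then $\Theta=1$.
\end{corollary}

\begin{proof}
We use the units of Section~\ref{sec:age}. The variable $G$ of $Q_j$ has
variance $(g_j+\Var K_j)/\lambda_j^2$. By Kingman's theorem,
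$\psi(z)=1-\omega/z$ and $\bar x=\lim x_*$, where
\[
\omega=\lim\sum_{j:\,x_j=x_*}\rho_j\frac{g_j+\Var K_j}{2\lambda_j^2}.
\]
Since $\Gamma\omega/x_*\to\theta$, the law $\nu$ has density proportional to
$z^\theta e^{-\theta z/\omega}$, or is concentrated at $\omega$ if
$\theta=\infty$. Thus $\delta/(x_*-\Xi)$ converges to $\Theta$. Now apply
Kingman's theorem given $\Xi$, followed by Theorem~\ref{thm}(i).
\end{proof}

\section{Discussion and Conclusion}\label{sec:conc}

We have shown that a large admissible polling system with limited service
reduces to bulk-service queues and one scalar integral. The formula is
asymptotically exact in the range where the classical numerical methods are most
expensive, namely for many queues and up to the stability boundary. The
discipline enters the cycle-time density only through the mean delay in the
bulk-service queue and the moments of the time spent on a job.

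The result is a limit theorem, and our proof gives no rate of convergence. In
particular, it does not settle simultaneous saturation for a fixed number of
queues. The proof also needs every class to contain a positive fraction of the
queues. A single isolated bottleneck may hold a large part of the work and relax
as slowly as the total workload, so we do not expect \eqref{eq:pi} to hold for
it in general. This case, systems without switch-over times, and the tandem
model of~\cite{source} are natural subjects for further work.

\end{document}
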